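# Jumps of the Functional Epsilon Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

For finite alphabets, the minimum rate for computing an $\mathbb R^d$-valued function within Euclidean distance $\epsilon$, with side information at the decoder, is a step function of $\epsilon$. We ask how high one step can be. Without side information the answer is one bit, in every dimension. If the function may depend on the side information, the answer is one bit per letter of the side-information alphabet. Our main result concerns functions of the encoder's source alone, with an arbitrary joint distribution. There the supremum of the jumps is $(\tfrac12+o(1))d$ bits as $d\to\infty$, and the rate can fall from that height to zero in one step. The lower bound rests on an asymptotically sharp entropy inequality for sets with no finite subset whose smallest enclosing ball has radius exactly one.

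## 1 Introduction

An encoder observes $X$, a decoder observes $Y$, and the decoder must reproduce $f(X,Y)\in\mathbb R^d$ within distance $\epsilon$. The alphabets are finite and coding is over long memoryless blocks. Basu, Seo and Varshney [1] showed that the minimum rate $R(\epsilon)$ is the conditional entropy of a hypergraph defined by smallest enclosing balls. This *functional $\epsilon$-entropy* builds on work of Orlitsky and Roche [2] and of Posner and Rodemich [3]. It is a step function of $\epsilon$, as small examples in [1, 4] illustrate. The jump
$$J(\epsilon)=R(\epsilon^-)-R(\epsilon)$$
is the price of requiring an error less than $\epsilon$ instead of at most $\epsilon$. We know of no earlier study of how large this price can be.

We first show that $J(\epsilon)\le|\mathcal Y|$ bits, and that equality can hold. In particular, without side information no jump exceeds one bit.

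We then consider the Wyner–Ziv setting, where $f$ depends only on $x$. The one-bit bound persists if $p(x,y)>0$ everywhere, but fails for general distributions. An adaptation of Zamir's rate-loss argument [5] bounds every jump by $d/2+O(\log d)$ bits. Our main result is that the coefficient $1/2$ is exact.

The difficulty is that passing from $\epsilon$ to $\epsilon^-$ forbids only configurations of radius *exactly* $\epsilon$. An encoder might avoid these cheaply, for example by a parity check, so the converse is a problem in Euclidean Ramsey theory. Davies [6] recently proved that measurable sets avoiding one distance have density at most $(2+o(1))^{-d}$, and transferred measurable bounds to arbitrary colourings; see also [7, 8]. Global density is not the quantity we need, because side information removes the cost of sparsity at large scales. We prove instead that a distribution whose support avoids the single radius $1$ gains, to first order, as much entropy from Gaussian noise of total variance less than $1$ as the uniform distribution on the unit ball.

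Sec. 2 gives preliminaries and the problem setting. Sec. 3 proves the upper bounds. Sec. 4 develops the entropy inequality and connects it to finite alphabets. Sec. 5 constructs sources with large jumps, and Sec. 6 concludes.

## 2 Preliminaries and problem setting

### 2.1 Preliminaries and notations

Logarithms are to base 2. For a finite set $S\subset\mathbb R^d$, let $\operatorname{rad}(S)$ be the radius of its smallest enclosing ball. The center $c$ of this ball is a convex combination of points of $S$ on its boundary. This gives the standard facts
$$\operatorname{rad}^2(S)=\max_\lambda V(\lambda),\qquad V(\lambda)=\tfrac12\sum_{z,z'\in S}\lambda_z\lambda_{z'}\|z-z'\|^2,\tag{1}$$
where $\lambda$ ranges over distributions on $S$, and
$$\max_{z\in S}\|z-c'\|^2\ge\operatorname{rad}^2(S)+\|c-c'\|^2\qquad\text{for all }c'.\tag{2}$$

**Definition 1.** A finite set is *critical* if its radius is exactly $1$. A *critical simplex* is an affinely independent subset of a unit sphere whose convex hull contains the center of the sphere in its relative interior.

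By Carathéodory's theorem, every critical set contains a critical simplex.

Throughout, $G\sim\mathcal N(0,I_d/d)$ denotes independent noise, so $\mathbb E\|G\|^2=1$. For a bounded random vector $X$ with finite differential entropy, put
$$\mathcal D_t(X)=h(X+\sqrt t\,G)-h(X).$$
This is nondecreasing in $t$.

We use two known facts about lattice points on spheres.

**Theorem 1.** Let $\sigma_M$ be the uniform distribution on $\{x\in\mathbb Z^5:\|x\|^2=M\}$.

1. (Pommerenke [9].) After scaling by $M^{-1/2}$, $\sigma_M$ converges weakly to the uniform measure on the unit sphere as $M\to\infty$.
2. (Magyar [10]; see [11, Prop. 3].) For every $\eta>0$ there is a positive integer $q$ such that, for all large $M$, we have $|\int e^{2\pi i\langle\xi,x\rangle}d\sigma_M(x)|\le\eta$ unless $\xi$ is within $(\eta M)^{-1/2}$ of $q^{-1}\mathbb Z^5$.

A *character* of $\mathbb Q^k$ is a homomorphism to the unit circle. Continuity refers to the Euclidean topology.

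**Corollary 1.** Let $0\ne y\in\mathbb Q^5$, and for large $n$ let $\nu_n$ be uniform on $\{y'\in\frac1{n!}\mathbb Z^5:\|y'\|=\|y\|\}$. If $\chi$ is a discontinuous character of $\mathbb Q^5$ and $\beta$ is continuous on $\mathbb R^5$, then $\int\beta\chi\,d\nu_n\to0$.

*Proof.* By Stone–Weierstrass we may take $\beta$ to be a continuous character, and then absorb it into $\chi$. Suppose $|\int\chi\,d\nu_n|>\eta$ for infinitely many $n$. For these $n$, once large, Thm. 1 gives $\zeta_n$ with $\|\zeta_n\|\le\eta^{-1/2}/\|y\|$ such that $\chi(v)=e^{2\pi i\langle\zeta_n,v\rangle}$ on $\frac q{n!}\mathbb Z^5$. These lattices increase to $\mathbb Q^5$. Taking a limit point of $(\zeta_n)$ shows that $\chi$ is continuous, a contradiction. ∎

### 2.2 Problem setting

Let $(X,Y)\sim p$ on a finite set $\mathcal X\times\mathcal Y$, with positive marginals, and let $f:\mathcal X\times\mathcal Y\to\mathbb R^d$. A nonempty set $w\subseteq\mathcal X$ is an *$\epsilon$-hyperedge* if
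$$\operatorname{rad}\{f(x,y):x\in w,\ p(x,y)>0\}\le\epsilon\qquad\text{for every }y,\tag{3}$$
where the empty set has radius $0$. By [1],
$$R(\epsilon)=\min I(W;X|Y),$$
where $W$ ranges over random $\epsilon$-hyperedges with $X\in W$ and $W-X-Y$. The left limit $R(\epsilon^-)$ is given by the same formula with strict inequality in (3).

If $U-X-Y$ and some function of $(U,Y)$ is almost surely within $\epsilon$ of $f(X,Y)$, then $R(\epsilon)\le I(U;X|Y)$. Indeed, the support of $X$ given $U$ is then an $\epsilon$-hyperedge. This also applies to continuous $U$.

**Definition 2.** $J_d$ is the supremum of $J(\epsilon)$ over all $\epsilon>0$, all finite sources $(X,Y)$, and all functions $f:\mathcal X\to\mathbb R^d$ of $x$ alone.

## 3 Upper bounds and refinement schemes

Each bound in this section appends a short description to an optimal hyperedge. Let $\deg(x)=|\{y:p(x,y)>0\}|$.

**Theorem 2.** Let $\epsilon>0$.

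1. For every source and function, $J(\epsilon)\le\mathbb E\deg(X)\le|\mathcal Y|$.
2. If $f$ depends only on $x$, and some $y$ has $p(x,y)>0$ for all $x$, then $J(\epsilon)\le1$.

Both bounds are attained for every $d$ and every $|\mathcal Y|$.

*Proof.* Let $W$ attain $R(\epsilon)$, and let $c(w,y)$ be the center of the set in (3). Choose a unit vector $e$ orthogonal to none of the nonzero vectors $f(x,y)-c(w,y)$.

Given $X=x$ and $W=w$, define signs $\sigma=(\sigma_y)_{y\in\mathcal Y}$ as follows. If $p(x,y)>0$, let $\sigma_y$ be the sign of $\langle f(x,y)-c(w,y),e\rangle$, counting $0$ as positive. Otherwise let $\sigma_y$ be an independent fair sign. For small $\delta>0$, the point $c(W,Y)+\delta\sigma_Ye$ is always at distance less than $\epsilon$ from $f(X,Y)$. Hence
$$J(\epsilon)\le I(\sigma;X|W,Y)\le|\mathcal Y|-H(\sigma|X,W)=\mathbb E\deg(X).$$

In the second case $\operatorname{rad}f(w)\le\epsilon$ for every hyperedge $w$. One center and one sign then serve for all $y$.

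For equality in the first bound, take $X$ uniform on $\{\pm1\}^{\mathcal Y}$, $Y$ independent of $X$, and $f(x,y)=x_y$. Then $R(1)=0$ and $R(1^-)=|\mathcal Y|$. For the second, take $X$ uniform on $\{\pm1\}$, $Y$ independent of $X$, and $f(x)=x$. ∎

The assumption on $p$ in the second part cannot be dropped.

**Example 1.** Let $X$ be uniform on the five vertices of a regular simplex of side $\sqrt3$ in $\mathbb R^4$. Let $Y$ be a uniformly chosen triangle containing $X$, and let $f(x)=x$. Triangles have radius $1$, so $R(1)=0$. At $1^-$ a hyperedge has at most two vertices, so
$$H(X|W,Y)\le\Pr[|W|=2,\ W\subset Y]\le\tfrac12.$$
Thus $J(1)\ge\log3-\tfrac12>1$.

**Theorem 3.** $J_1=1$, and for every $d$,
$$J_d\le\frac d2+\frac12\log(\pi d)+\frac{\log e}{6d}.$$

*Proof.* Let $W$ attain $R(\epsilon)$. If $d=1$, append the parity of $\lfloor f(X)/2\epsilon\rfloor$. This bit separates any two values at distance exactly $2\epsilon$, so $J_1\le1$. Equality follows from Thm. 2.

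For general $d$ we follow Zamir [5]. Let $U=f(X)+Z$, where $Z$ is independent and uniform on the centered ball of radius $\epsilon'<\epsilon$. With $c(w,y)$ as before,
$$R(\epsilon')\le I(W;X|Y)+I(U;X|W,Y)\le R(\epsilon)+h\big(f(X)-c(W,Y)+Z\big)-h(Z).$$
The first differential entropy is at most $\frac d2\log(4\pi e\epsilon^2/d)$, by the Gaussian bound. By Stirling's formula, the unit ball has volume at least $(2\pi e/d)^{d/2}(\pi d)^{-1/2}e^{-1/(6d)}$. Let $\epsilon'\uparrow\epsilon$. ∎

## 4 Towards a matching lower bound

### 4.1 Many distances on a sphere

Bukh [12] and Oliveira Filho and Vallentin [13] showed that sets omitting several widely separated distances are small. We use the harmonic method of [13], with estimates that are exponential in the dimension.

**Lemma 1.** For every $A>0$ there are an integer $L$ and $\Lambda>1$ such that the following holds for every $\rho_0>0$ and all $k\ge k_0(A,\rho_0)$. Let $\rho_1,\dots,\rho_L\in[\rho_0,\frac12]$ satisfy $\rho_{i+1}\ge\Lambda\rho_i$. Then every Borel set $E\subseteq S^{k-1}$ of normalized measure at least $2^{-Ak}$ contains two points at one of the distances $\rho_i$.

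*Proof.* Let $u=u_\ell(\theta)$ be the zonal harmonic of degree $\ell$ with $u(0)=1$, and let $\omega^2=\ell(\ell+k-2)$. It satisfies
$$u''+(k-2)\cot\theta\,u'+\omega^2u=0.$$
We claim that for $k\ge6$, $\ell\ge1$ and $0<\theta\le0.51$:

- (a) $u(\theta)\ge e^{-\omega^2\theta^2/k}$ if $\omega\theta\le k/5$;
- (b) $u(\theta)\ge-2e^{-k/50}$;
- (c) $u(\theta)^2\le(2\pi/\theta)\big(\pi k/(\omega\theta)\big)^{k-2}$.

In this range $0.9\le\theta\cot\theta\le1$. The function $z=-u'/u$ satisfies
$$z'=\omega^2+z^2-(k-2)z\cot\theta,\qquad z(0)=0,\qquad z'(0)=\omega^2/(k-1).$$
While $\omega\theta\le k/5$, it stays between $\omega^2\theta/k$ and $2\omega^2\theta/k$. Indeed, at a first contact with the lower line we would have $z'\ge2\omega^2/k$. At a first contact with the upper line we would have $z'\le\omega^2(1.16-1.8(k-2)/k)<0$. Both are impossible. Integrating gives (a), and also $u\le e^{-\omega^2\theta^2/(2k)}$ in the same range.

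By the differential equation, $F=u^2+u'^2/\omega^2$ is nonincreasing on $[0,\pi/2]$. If $k/(5\omega)\le0.51$, the bounds just proved give $F\le1.16\,e^{-k/25}$ at $\theta=k/(5\omega)$. Together with (a), this proves (b).

The mean of $F$ over the sphere is $2/N_\ell$, where $N_\ell\ge\binom{\ell+k-2}{k-2}\ge(\omega/k)^{k-2}$ is the dimension of the space of harmonics of degree $\ell$. A cap of angle $\theta$ has measure at least $(\theta/\pi)^{k-1}$. Monotonicity of $F$ now gives (c).

Suppose $E$ omits all the distances $\rho_i$. The angles $\theta_i=2\arcsin(\rho_i/2)$ lie in $[\rho_0,0.51]$ and satisfy $\theta_{i+1}\ge\Lambda\theta_i$. Let $a_\ell$ be the squared norm of the degree-$\ell$ component of $1_E$. Then $\sum_\ell a_\ell\le1$, and the Funk–Hecke formula gives $\sum_\ell a_\ell u_\ell(\theta_i)=0$.

Put $M_i=\sum_{\omega\theta_i\le k/10}a_\ell$. For $i\ge2$, apply (a) to the degrees counted in $M_i$, (b) to the other degrees counted in $M_{i-1}$, and (c) to the rest. This gives
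$$e^{-k/100}M_i\le2e^{-k/50}M_{i-1}+\beta,\qquad\beta=\sqrt{2\pi/\rho_0}\,(10\pi/\Lambda)^{(k-2)/2}.$$
For large $k$, the squared measure of $E$ is therefore
$$a_0\le M_L\le(2e^{-k/100})^{L-1}+Le^{k/100}\beta.$$
If $L$ and $\Lambda$ are large in terms of $A$, this is less than $2^{-2Ak}$ for large $k$. ∎

### 4.2 An entropy inequality for sets avoiding one radius

The open unit ball has no critical subset. Its uniform distribution satisfies $\mathcal D_b\le\frac d2\log(1+b)+O(\log d)$, by the computation in Thm. 3. For $b<1$, the next theorem shows that no other set without critical subsets does better to first order.

**Theorem 4.** For $0<a<b<1$ there are $s$ and $d_0$ with the following property. Let $d\ge d_0$, and let $X$ be a bounded random vector with finite differential entropy, taking values in a Borel set $E\subseteq\mathbb R^d$. If
$$\mathcal D_b(X)\le\tfrac d2\log(1+a),$$
then $E$ contains a critical set of at most $s$ points.

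The proof runs a random walk in $E$ that spreads beyond radius $1$. Interpolating the walk produces subsets of radius just below $1$. We then replace one point by two nearby points to make the radius exactly $1$.

*Proof.* All constants depend only on $a$ and $b$. Put $t_0=(a+b)/2$ and $K=2/(b-a)$.

**Step 1: a noise level.** For $Y=X+\sqrt t\,G$, let $\pi_y$ be the law of $X$ given $Y=y$, with mean $m(y)$ and covariance $\Sigma(y)$. Let $v(t)=\mathbb E\operatorname{tr}\Sigma(Y)\in[0,t]$. The standard Gaussian-channel identities [14] are
$$\nabla m=\frac dt\Sigma,\qquad v'(t)=\frac d{t^2}\,\mathbb E\operatorname{tr}\big(\Sigma(Y)^2\big).$$
As in stochastic localization [15], choose $t\in[t_0,b]$ with $v'(t)\le K$. Then
$$\mathbb E\operatorname{tr}\big(\Sigma(Y)^2\big)\le K/d,\qquad\mathbb E\|\nabla m(Y)\|_F^2\le Kd.\tag{4}$$
Also $h(X|Y)=h(\sqrt t\,G)-\mathcal D_t(X)$. The Gaussian bound on $h(X|Y)$ therefore gives $v:=v(t)\ge t/(1+a)$.

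**Step 2: a walk that spreads.** Define a stationary chain by $X_0\sim X$, $Y_j=X_j+\sqrt t\,G_j$ and $X_{j+1}\sim\pi_{Y_j}$. The transition operator of $(X_j)$ is a conditional expectation followed by its adjoint, so its spectrum lies in $[0,1]$. Let $\mu$ be the sum of its spectral measures for the $d$ coordinate functions. Writing $m=m(Y)$, we have
$$\int(1-\alpha)\,d\mu(\alpha)=v,\qquad\int\alpha(1-\alpha)\,d\mu(\alpha)=\mathbb E\|m-\mathbb E[m|X]\|^2\ge\frac{v^2}t.$$
The inequality is Cauchy–Schwarz, since
$$\mathbb E\langle m-\mathbb E[m|X],Y-X\rangle=\mathbb E\langle m-X,Y-X\rangle=v.$$
Jensen's inequality for the probability measure $(1-\alpha)\,d\mu/v$ gives
$$\tfrac12\mathbb E\|X_0-X_j\|^2=\sum_{i=0}^{j-1}\int\alpha^i(1-\alpha)\,d\mu\ge v\sum_{i=0}^{j-1}(v/t)^i\ge\frac{t_0}a\big(1-(1+a)^{-j}\big).$$
Note that $t_0/a>1$.

Given the chain, draw $Z_j\sim\pi_{Y_j}$ independently. For $i<j$, the pair $(Z_i,Z_j)$ has the law of $(X_i,X_{j+1})$. So for a large constant $T$, the value of $V$ at the uniform distribution on $Z_0,\dots,Z_T$ has mean at least a constant greater than $1$. Its second moment is bounded, because $X_j-Y_j$ and $X_{j+1}-Y_j$ each have the law of $\sqrt t\,G$. By Cauchy–Schwarz there are constants $\eta,p_0>0$ such that, with probability at least $p_0$,
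$$\operatorname{rad}\{Z_0,\dots,Z_T\}\ge1+\eta.\tag{5}$$

**Step 3: interpolation.** The vectors $Y_{j-1}-X_j$ and $Y_j-X_j$ are independent copies of $\sqrt t\,G$, independent of $X_j$. For $0\le u\le1$, put
$$Y_{j-1+u}=X_j+\cos\tfrac{\pi u}2\,(Y_{j-1}-X_j)+\sin\tfrac{\pi u}2\,(Y_j-X_j).$$
Each $Y_u$, $0\le u\le T$, has the law of $Y$. At noninteger times the velocity $\dot Y_u$ is independent of $Y_u$ and has the law of $\frac\pi2\sqrt t\,G$. By (4), the path $m_u=m(Y_u)$ satisfies $\mathbb E\|\dot m_u\|^2\le\pi^2K/4$.

Define
$$q_u=t-\|Y_u-m_u\|^2,\qquad D(u,u')=\|m_u-m_{u'}\|^2+q_u+q_{u'}.$$
Apply Markov's inequality to $\|Y_0-m_0\|^2+\int_0^T(\|\dot Y_u\|^2+\|\dot m_u\|^2)\,du$, and then Cauchy–Schwarz. This gives a constant $B$ such that, with probability at least $1-p_0/4$,
$$|D(u,u')|\le B,\qquad|D(u,u')-D(u'',u')|\le B|u-u''|^{1/2}\qquad\text{for all }u,u',u''.\tag{6}$$

Let $n$ be a constant to be chosen. For each $u\in\frac1n\mathbb Z\cap[0,T]$, draw a set $C_u$ of $n+1$ samples from $\pi_{Y_u}$. All samples are independent given the chain, and $Z_j$ is the first sample of $C_j$. Almost surely they are distinct points of $E$.

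With probability tending to $1$ as $d\to\infty$, uniformly in $X$, all distinct samples $z\in C_u$ and $z'\in C_{u'}$ satisfy
$$\|z-Y_u\|^2\le t+\tfrac1n,\qquad\big|\|z-z'\|^2-D(u,u')\big|\le\tfrac1n.\tag{7}$$
To see this, put $\zeta=z-m_u$ and $\zeta'=z'-m_{u'}$. Given the chain and the other samples, $\zeta$ is centered with covariance $\Sigma(Y_u)$. For $\xi$ equal to $\zeta'$, $m_u-m_{u'}$ or $Y_u-m_u$, (4) therefore gives
$$\mathbb E|\langle\zeta,\xi\rangle|\le\big(\mathbb E\|\Sigma(Y)\|_{\rm op}\,\mathbb E\|\xi\|^2\big)^{1/2}=O(d^{-1/4}).$$
Since $z-Y_u$ has the law of $\sqrt t\,G$, we have $\|z-Y_u\|^2-t\to0$ in probability. Hence $\|\zeta\|^2-q_u\to0$ in probability. Expanding $\|z-z'\|^2$ proves (7).

Conditions (6) and (7) imply the following, with $\delta=O(n^{-1/2})$. If a set $S$ of samples contains at least $n$ points of $C_u$, and $C'\subseteq C_{u\pm1/n}$, then
$$\operatorname{rad}^2(S\cup C')\le\operatorname{rad}^2(S)+\delta.\tag{8}$$
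Indeed, draw two independent points from the maximizer in (1) for $S\cup C'$. Replace each one that lies outside $S$ by an independent uniform point of $S\cap C_u$. If the original points were distinct, the new points coincide with probability at most $1/n$, which loses at most $B+1$ in squared distance. Otherwise the squared distance falls by at most $2B/\sqrt n+2/n$. Now apply (1) to $S$.

**Step 4: $E$ is large on certain spheres.** Fix an integer $0\le j\le T$. Condition on the chain and on all samples other than $Z_j$. Call these samples, together with $Y_j$, the *anchors*.

Let $\mathbb S_j(z)$ be the set of points with the same distances to the anchors as $z$. It is a sphere in a $k$-dimensional affine space, where $k$ is the codimension of the affine hull of the anchors. Its radius is the distance from $z$ to that hull. For large $d$ we have $k\ge d/2$.

Put $A=4(T+1)/p_0$. Call $z\in E$ *thin* if $\mathbb S_j(z)$ has radius less than $r$, or if $E$ has relative measure less than $2^{-Ad}$ in $\mathbb S_j(z)$. The constant $r$ is chosen next.

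Under $\gamma=\mathcal N(Y_j,tI_d/d)$, a point is conditionally uniform on its sphere. The squared radius has law $(t/d)\chi^2_k$, so it is below $r^2$ with probability at most $(edr^2/(kt))^{k/2}$. Hence there is a constant $r>0$, *independent of $n$*, for which the thin points have $\gamma$-measure at most $2^{1-Ad}$.

The conditional law of $Z_j$ is $\pi_{Y_j}$, and
$$\mathbb E\,D_{\rm KL}(\pi_{Y_j}\|\gamma)=h(\sqrt t\,G)-h(X|Y)=\mathcal D_t(X)\le d/2.$$
By data processing, for large $d$,
$$\Pr[Z_j\text{ is thin}]\le\frac{d/2+1}{Ad-1}\le\frac1A.$$
Thus, with probability at least $1-p_0/4$, none of $Z_0,\dots,Z_T$ is thin.

We now fix the remaining constants. Take $L$ and $\Lambda$ from Lemma 1 applied with $2A$. Let $\kappa=\min\{(1-b)/2,\eta^2/3\}$. Choose $0<\tau_1<\dots<\tau_L\le\kappa/4$ such that
$$512\,\tau_L/\kappa^2\le r^2/4,\qquad4\tau_{i+1}\ge512\,\Lambda^2\tau_i/\kappa^2.\tag{9}$$
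Finally choose $n$ with $\max\{\delta,1/n\}\le\tau_1$. For large $d$ there is an outcome for which (5)–(7) hold and no $Z_j$ is thin. Fix such an outcome.

**Step 5: nearly critical sets.** Write $C_{[0,u]}=\bigcup_{u'\le u}C_{u'}$. By (7), every $C_u$ has squared radius at most $1-\kappa$. Let $u_0$ be the last grid time with $\operatorname{rad}^2(C_{[0,u_0]})\le1-\kappa$. By (5) we have $u_0<T$, so (8) gives $\operatorname{rad}^2(C_{[0,u_0]})\ge1-2\kappa$.

By (5), some $z=Z_j$ is at distance at least $1+\eta$ from the center $c$ of $C_{[0,u_0]}$. By (2), every unit ball containing $C_{[0,u_0]}$ has its center within $\sqrt{2\kappa}<\eta$ of $c$. Therefore $\operatorname{rad}(C_{[0,u_0]}\cup\{z\})>1$. In particular, $j>u_0$.

Let $S$ run through the list
$$C_{[0,u_0]},\ C_{[0,u_0-1/n]},\ \dots,\ C_0,\ C_{1/n},\ \dots,\ C_{j-1/n},\ C_j\setminus\{z\}.$$
Each of these sets omits $z$ and has squared radius at most $1-\kappa$. The quantity $\operatorname{rad}^2(S\cup\{z\})$ starts above $1$ and ends at or below $1-\kappa$. It changes by at most $\delta$ at each step, by (8) applied to the union of consecutive sets. So for each $i\le L$ there is a set $S_i$ in the list with
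$$1-2\tau_i\le\operatorname{rad}^2(S_i\cup\{z\})\le1-\tau_i.$$

**Step 6: an exactly critical set.** Let $z',z''\in\mathbb S_j(z)$ be at distance $\rho$. Both have the same distances to $S_i$ as $z$. In (1) it is best to split their total weight equally, so
$$\operatorname{rad}^2(S_i\cup\{z',z''\})=\Psi_i(\rho):=\max_\lambda\big[V(\lambda)+\lambda_z^2\rho^2/4\big],$$
where $\lambda$ ranges over distributions on $S_i\cup\{z\}$.

Distances in $S_i\cup\{z\}$ are at most $2$. A maximizer at $\rho=0$ thus satisfies $1-\kappa/2\le V(\lambda)\le1-\kappa+4\lambda_z$, so $\lambda_z\ge\kappa/8$. Consequently
$$1-2\tau_i+\kappa^2\rho^2/256\le\Psi_i(\rho)\le1-\tau_i+\rho^2/4.$$
By continuity, $\Psi_i(\rho_i)=1$ for some $\rho_i$ with $4\tau_i\le\rho_i^2\le512\,\tau_i/\kappa^2$.

The radius of $\mathbb S_j(z)$ is at least $r$ and at most $\|z-Y_j\|\le1$. Rescale this sphere to unit radius. By (9), the rescaled $\rho_i$ satisfy the hypotheses of Lemma 1 with $\rho_0=2\sqrt{\tau_1}$. The set $E$ has relative measure at least $2^{-Ad}\ge2^{-2Ak}$ in the sphere. So it contains points $z',z''\in\mathbb S_j(z)$ at one of the distances $\rho_i$.

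Then $S_i\cup\{z',z''\}\subseteq E$ is critical, and it has at most $s=(nT+1)(n+1)+1$ points. ∎

### 4.3 From finite alphabets to densities

A hyperedge is a finite set and may exploit arithmetic structure. The next lemma removes that structure while keeping control of entropy. It is an entropy version of the passage from arbitrary to measurable sets in [6–8]. The stationary limit follows Furstenberg's correspondence principle, and the use of density points follows Falconer [16].

Let $Q_n=[0,1)^d\cap\frac1{n!}\mathbb Z^d$.

**Lemma 2.** Fix $d\ge8$, $b>0$ and a real number $c$. Suppose that for infinitely many $n$ there is a random variable $X_n\in Q_n$ whose support has no critical subset and which satisfies
$$h(X_n+\sqrt b\,G)-H(X_n)+d\log n!\le c.$$
Then there are a Borel set $E\subseteq[0,1]^d$ with no critical subset of at most $d-6$ points, and a random vector $X\in E$ with finite differential entropy and $\mathcal D_b(X)\le c$.

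*Proof.* **A stationary limit.** Let $\tilde X_n$ be $X_n$ plus an independent uniform point of $[0,1/n!)^d$. Then
$$h(\sqrt b\,G)-c\le h(\tilde X_n)=H(X_n)-d\log n!\le0.$$
Let $\phi_n$ be the density of $\tilde X_n$ with respect to Haar probability measure on $\mathbb T=\mathbb R^d/4\mathbb Z^d$. The integrals $\int\phi_n\log\phi_n=2d-h(\tilde X_n)$ are bounded, so the $\phi_n$ are uniformly integrable.

Write points of the compact space $\mathbb T\times[0,\infty]^{\mathbb Q^d}$ as $\omega=(\theta,(F_u)_u)$. The group $\mathbb Q^d$ acts by $T_v\omega=(\theta+v,(F_{u+v})_u)$. Taking $\theta$ uniform and $F_u=\phi_n(\theta+u)$ defines an invariant law $\mathbb P_n$.

Pass to a subsequence along which $\mathbb P_n\to\mathbb P$ weakly, $X_n\to X_*$ in law, and $h(\tilde X_n)\to h_*$. The law $\mathbb P$ is invariant. By uniform integrability, $\theta$ has the law of $X_*$ under $F_0\,d\mathbb P$. By lower semicontinuity and dominated convergence, respectively,
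$$\mathbb E[F_0\log F_0]\le2d-h_*,\qquad h(X_*+\sqrt b\,G)\le h_*+c.\tag{10}$$

Let $g=1\{F_0>0\}$. For every critical simplex $\Delta\subset\mathbb Q^d$,
$$\prod_{v\in\Delta}g\circ T_v=0\qquad\mathbb P\text{-almost surely}.\tag{11}$$
Indeed, suppose $\Delta\subset\frac1{n!}\mathbb Z^d$ and $\phi_n(\theta+v)>0$ for all $v\in\Delta$. Since $\Delta$ has diameter at most $2$, these points lift to a single copy of the unit cube. Rounding them down gives a translate of $\Delta$ in the support of $X_n$, which is impossible. The closed condition $\min_{v\in\Delta}F_v=0$ then passes to the limit.

Let $\mathcal I$ be the $\sigma$-field of invariant Borel sets. Conditioned on an invariant event, the law of $\theta$ is invariant under a dense set of translations. So $\theta$ is independent of $\mathcal I$. Write
$$\mathbb E[F_0\mid\mathcal I,\theta]=\phi_\omega(\theta),\qquad\mathbb E[g\mid\mathcal I,\theta]=\psi_\omega(\theta),$$
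where $\phi_\omega(x)\ge0$ and $\psi_\omega(x)\in[0,1]$ are $\mathcal I\otimes\text{Borel}$ measurable. In particular $\psi_{T_v\omega}=\psi_\omega$. For almost every $\omega$, the function $\phi_\omega$ vanishes almost everywhere outside $[0,1]^d\cap\{\psi_\omega>0\}$.

**Avoidance survives averaging.** We claim that every critical simplex $(v_1,\dots,v_s)$ with $s\le d-6$ satisfies
$$\mathbb E\prod_{i=1}^s\psi_\omega(\theta+v_i)=0.\tag{12}$$
We may assume that its center is the origin.

Let $\mu$ be the spectral measure of $g_0=g-\psi_\omega(\theta)$ on the characters of $\mathbb Q^d$. Thus, for finite sums,
$$\Big\|\sum_vc_v\,g_0\circ T_v\Big\|_2^2=\int\Big|\sum_vc_v\chi(v)\Big|^2d\mu(\chi).$$
The subgroup $4\mathbb Z^d$ acts trivially almost surely, so $\mu$ is carried by characters trivial on it. The continuous ones among these are $e^{2\pi i\langle\xi,\cdot\rangle}$ with $\xi\in\frac14\mathbb Z^d$, a countable set. An eigenfunction for such a character is an invariant function times $e^{2\pi i\langle\xi,\theta\rangle}$, and is therefore orthogonal to $g_0$. Hence $\mu$-almost every $\chi$ is discontinuous.

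For a discontinuous $\chi$, the set $C(\chi)=\{e\in\mathbb Q^d:\chi\text{ is continuous on }\mathbb Qe\}$ is a proper subspace. There are countably many such subspaces. Given $\eta>0$, we can therefore find nonzero rational vectors $h_1,\dots,h_m$ such that, outside a set of $\mu$-measure less than $\eta^2$, $C(\chi)$ is orthogonal to some $h_l$.

Let $\mathcal O$ be the set of affinely independent tuples $(v'_1,\dots,v'_s)$ such that

- the span of their differences contains no $h_l$, and
- $\mathbb E|\psi_\omega(\theta+v'_i)-\psi_\omega(\theta+v_i)|<\eta$ for every $i$.

This set is open and contains a small generic rotation of $(v_i)$. It also contains a rational critical simplex. To obtain one, approximate the first $s-1$ rotated vertices by rational unit vectors, and the last by a rational unit vector in their span. This is possible because rational points are dense on a rational sphere that has one rational point. The last vertex remains a combination of the others with negative coefficients.

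We move the vertices of this rational simplex $(v'_i)$ one at a time, preserving all distances and staying in $\mathcal O$. To move $v'_i$, fix $k\ne i$ and let $P$ be the span of the differences of the other vertices. Neither $v'_i-v'_k$ nor any $h_l$ lies in $P$. So there is a rational $e_1\perp P$ that is orthogonal to none of them.

Extend $e_1$ to orthogonal rational vectors $e_1,\dots,e_5\in P^\perp$ of equal length. At each stage at least $d-s-2\ge4$ dimensions are available, and a positive definite rational form in at least four variables represents every positive rational [17, Ch. IV].

Let $\sum_ly_le_l$ be the projection of $v'_i-v'_k$ onto the span of these five vectors. Then $0\ne y\in\mathbb Q^5$. Whenever $\|y'\|=\|y\|$, the point
$$v(y')=v'_i+\sum_l(y'_l-y_l)e_l$$
has the same distances to the other vertices as $v'_i$. Choose a continuous $\beta\ge0$ with $\beta(y)>0$, supported so close to $y$ that replacing $v'_i$ by $v(y')$ stays in $\mathcal O$.

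Outside the exceptional set of characters, $e_1\notin C(\chi)$, so $y'\mapsto\chi(\sum_ly'_le_l)$ is discontinuous. By Thm. 1, $\int\beta\,d\nu_n$ has a positive limit. Cor. 1 and dominated convergence give, for large $n$,
$$\Big\|\int g_0\circ T_{v(y')}\,\beta(y')\,d\nu_n(y')\Big\|_2\le\eta\int\beta\,d\nu_n.$$
Take the inner product with
$$H_i=\prod_{j<i}g\circ T_{v'_j}\prod_{j>i}\psi_\omega(\theta+v_j),$$
which has values in $[0,1]$. It follows that some rational $y'$ with $\|y'\|=\|y\|$ and $\beta(y')>0$ has $\mathbb E[H_i\,g_0\circ T_{v(y')}]\ge-\eta$. Replace $v'_i$ by this $v(y')$. Then
$$\mathbb E[H_i\,g\circ T_{v'_i}]\ge\mathbb E[H_i\,\psi_\omega(\theta+v_i)]-2\eta.$$
Do this for $i=1,\dots,s$. The inequalities telescope, and (11) applies to the final simplex. So the left side of (12) is at most $2s\eta$. Since $\eta$ is arbitrary, (12) follows.

**Choosing a component.** Apply (12) to a countable dense family of critical simplices, and use continuity of translation in $L^1$. For almost every $\omega$, we get $\int\prod_i\psi_\omega(x+v_i)\,dx=0$ for all critical simplices with at most $d-6$ vertices.

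Let $E_\omega$ be the set of Lebesgue density points of $[0,1]^d\cap\{\psi_\omega>0\}$. If $E_\omega$ contained such a simplex, its small translates would make that integral positive. So $E_\omega$ has no critical subset of at most $d-6$ points.

Let $M(\omega)=\int\phi_\omega$, which has mean $1$. Draw $\omega$ from $M\,d\mathbb P$, and draw $X_\omega\in E_\omega$ with density $\phi_\omega/M(\omega)$. The mixture has the law of $X_*$. By Jensen's inequality and (10), the average of $h(X_\omega)$ is
$$2d-\mathbb E\int\phi_\omega\log\phi_\omega+\mathbb E[M\log M]\ge h_*.$$
Since $h(X_\omega)\le0$, it is finite almost surely. By concavity of entropy and (10), the average of $h(X_\omega+\sqrt b\,G)$ is at most $h_*+c$. Hence $\mathcal D_b(X_\omega)\le c$ with positive probability. ∎

## 5 Sources with large jumps

We now prove the main result.

**Theorem 5.** For every $\gamma>0$ and all sufficiently large $d$, there is a finite source $(X,Y)$ with $X\in\mathbb R^d$ such that, for $f(x)=x$,
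$$R(1)=0\qquad\text{and}\qquad R(1^-)\ge(\tfrac12-\gamma)d.$$
Consequently, $\lim_{d\to\infty}J_d/d=\tfrac12$.

*Proof.* Choose $0<a<b<1$ with $\frac12\log(1+a)>\frac12-\gamma$. Let $N$ be $\sqrt b\,G$ conditioned to have norm at most $b^{1/4}$. Let $N_n$ be $N$ rounded down to $\frac1{n!}\mathbb Z^d$. For large $n$, we always have $\|N_n\|<1$.

Let $X$ be uniform on $Q_n$ and independent of $N$. An independent coin determines the type of side information.

- With probability $1-1/d$, let $Y=X+N_n$.
- With probability $1/d$, let $Y$ be uniform among the subsets of $Q_n$ that contain $X$ and have radius at most $1$.

In both cases $Y$ locates $X$ in a unit ball, so $R(1)=0$. Every critical subset of $Q_n$ is a possible value of $Y$. Hence no hyperedge at $1^-$ contains a critical set.

Suppose that $d$ is large and that $R(1^-)<(\frac12-\gamma)d$ for all large $n$. All error terms below are uniform in $n$. Let $W$ attain $R(1^-)$. Keeping only the first type of side information gives
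$$I(X;W|X+N_n)\le\frac{R(1^-)}{1-1/d}\le(\tfrac12-\gamma)d+1.$$
By the Markov condition, the left side equals
$$H(X+N_n|W)-H(X|W)-\big[H(X+N_n)-H(X)\big].$$

The fractional part of $X+N_n$ lies in $Q_n$, so the bracket is at most the entropy of the integer part. Each coordinate of the integer part lies in $\{-1,0,1\}$ and is nonzero with probability $\mathbb E|N_{n,1}|\le d^{-1/2}$. The bracket is therefore at most $o(d)$.

Conditioning $X$ on a suitable value of $W$ now gives a random variable $X_n$, whose support has no critical subset, with
$$H(X_n+N_n)-H(X_n)\le(\tfrac12-\gamma)d+o(d).\tag{13}$$
Since $X_n+N_n$ is the rounding of $X_n+N$,
$$h(X_n+N)\le H(X_n+N_n)-d\log n!.\tag{14}$$

It remains to undo the truncation. The probability $\delta=\Pr[\|\sqrt b\,G\|>b^{1/4}]$ is exponentially small in $d$. Let $N'$ be $\sqrt b\,G$ conditioned on this event. Then
$$h(X_n+\sqrt b\,G)\le1+(1-\delta)h(X_n+N)+\delta h(X_n+N')\le h(X_n+N)+O(1).\tag{15}$$
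Here we used $h(X_n+N)\ge h(N)\ge-O(d\log d)$ and the Gaussian bound $h(X_n+N')\le\frac d2\log\big(2\pi e(1+1/\delta)\big)$.

By (13)–(15), for large $d$ the hypothesis of Lemma 2 holds with $c=\frac d2\log(1+a)$. Its conclusion contradicts Thm. 4 once $d\ge\max\{d_0,s+6\}$. This proves the first assertion. The limit follows from Thm. 3. ∎

## 6 Conclusion

For finite alphabets and Euclidean distance, the largest jump of the functional $\epsilon$-entropy is one bit without side information, and $|\mathcal Y|$ bits for a general function of $(x,y)$. For a function of $x$ alone with arbitrary side information, the supremum is $(\frac12+o(1))d$ bits.

The large jumps of Thm. 5 need side information that is both reliable and hidden from the encoder. By Thm. 2, every jump for such a function is at most one bit if the encoder also sees $Y$, or if $Y$ is independently erased with any positive probability.

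Our proof uses compactness and gives no bound on the alphabet sizes in Thm. 5. Finding those sizes, the second-order term of $J_d$, and the exact value of $J_2$ are left for future work.
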